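# Limit Cycles of the GAMP Decoder for Sparse Superposition Codes on Binary Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sparse superposition (SS) code is sent over a binary input channel through the sign map, state evolution has a zero-error fixed point at every section size [1]. We ask whether the generalized approximate message-passing (GAMP) decoder itself settles there. We prove that, for any coding matrix, length and constant damping, it cannot converge to the transmitted message unless a codeword component is exactly zero. We then determine what it does instead for i.i.d. Gaussian matrices, a fixed section size and $L\to\infty$ sections, at rates below the GAMP threshold outside an $L$-dependent set of vanishing measure. With high probability the undamped decoder follows state evolution until it has found the whole message, falls back to the prior at the next iteration, and starts over. It converges to an attracting cycle of period $\log^*L+O(1)$. In the same regime, adding an offset $\kappa\le 1/L$ to the output variance removes the cycle if $\kappa\ge L^{-2+\delta}$, and does not if $\kappa\le L^{-2-\delta}$.

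## I. Introduction

SS codes were designed by Barron and Joseph for the Gaussian channel [2], where approximate message passing (AMP) decodes them up to capacity with power allocation or spatial coupling [3], [4]. Rangan's GAMP algorithm [5] extends the scheme to other memoryless channels [6], [7]. Bıyık, Barbier and Dia [1] stated this decoder explicitly. They also found that, on the erasure, symmetric and Z channels, state evolution (SE) has no error floor, because a Fisher information diverges as the error tends to zero. The binary perceptron has a similar fixed point [8], and for such models AMP is commonly described as converging to the planted solution [9].

SE sends the length to infinity before the number of iterations. A decoder has a fixed length and iterates until its estimate stops moving. Existing results suggest that the order is harmless. For Lipschitz nonlinearities SE holds for $o(\log L/\log\log L)$ iterations [10]. In some spiked models it holds for polynomially many [11], and there are convergence theorems for AMP [12]. The familiar failures of convergence come from unsuitable matrices [13] or mismatched models [14].

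In this paper we show that the order matters for the decoder of [1], even with an i.i.d. Gaussian matrix and an exactly matched model. The cause is the very divergence that removes the error floor. When the decoder's variance is $\tau$, all its information comes from the roughly $L\sqrt\tau$ codeword components lying within $\sqrt\tau$ of zero. SE averages over them and finds a signal-to-noise ratio of order $\tau^{-1/2}$. Once $\tau\ll L^{-2}$ there are no such components, and the decoder returns to the prior.

Theorem 1 gives a deterministic criterion for the message to be a limit of GAMP. Theorem 2 describes the trajectory at all times, for Gaussian matrices and most rates below threshold. To our knowledge it is the first proof of a limit cycle for Bayes-optimal AMP with such a matrix. Variance floors are a customary numerical safeguard in implementations. Theorem 2 shows that, in this regime, a safeguard is needed even in exact arithmetic, and it gives the critical size of an additive one.

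The main tool is an entrywise form of SE. Its proof uses Gaussian conditioning [15], [16], arranged as a coupling with an ideal process in the manner of Reeves [17], and the leave-one-out idea brought to AMP by Bao, Han and Xu [18]. The bounds of [17] are Euclidean, and those of [18] concern separable nonlinearities. Neither treats the products with the squared matrix that occur in [1], so we give a complete proof.

## II. SS codes on binary input channels: Setting

The message $x\in\mathbb R^N$, $N=LB$, consists of $L$ independent sections, each a uniform standard basis vector of $\mathbb R^B$. The section size $B\ge2$ is fixed. The codeword is $z=Ax\in\mathbb R^M$. We put $\alpha=M/L$, so the rate is $R=\log_2(B)/\alpha$. In the *Gaussian ensemble*, $A$ has i.i.d. $\mathcal N(0,1/L)$ entries.

The symbols $\operatorname{sign}(z_\mu)$ are sent through a fixed binary input memoryless channel $W$ of positive capacity. The decoder uses each output only through
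$$\theta_\mu=\frac{W(y_\mu|+)-W(y_\mu|-)}{W(y_\mu|+)+W(y_\mu|-)}\in[-1,1].$$
Let $\nu$ be the law of $\theta_\mu$ under a uniform input. Its law given the input $\pm1$ is $(1\pm\theta)\nu(d\theta)$, and $\int\theta^2d\nu>0$. Almost surely $1+\theta_\mu\operatorname{sign}(z_\mu)>0$ for all $\mu$, which we assume throughout.

We write $\varphi,\Phi$ for the standard normal density and distribution function, $\circ$ for entrywise operations, and $\log^*$ for the iterated logarithm. Constants $c,C>0$ may change from line to line.

## III. The GAMP decoder

### A. The iteration

Define
$$f(u,\theta)=1+\theta(2\Phi(u)-1),\qquad G(u,\theta)=\partial_u\ln f=\frac{2\theta\varphi(u)}{f(u,\theta)}.$$
Then $G':=\partial_uG=-G(u+G)$. With $u=p/\sqrt v$, the functions $g_{\rm out}$ and $-g'_{\rm out}$ of [1] are
$$g(p,\theta,v)=v^{-1/2}G(u,\theta),\qquad w(p,\theta,v)=-v^{-1}G'(u,\theta)=g^2+pg/v .$$
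We study the iteration
$$
\begin{aligned}
\tau_t&=A^{\circ2}\tau^x_t, & p_t&=A\hat x_t-\tau_t\circ s_{t-1},\\
s_t&=g(p_t,\theta,\tau_t+\kappa), & w_t&=w(p_t,\theta,\tau_t+\kappa),\\
\lambda_t&=(A^{\circ2})^{\top}w_t, & h_t&=\lambda_t\circ(\hat x_t-\tfrac12)+A^\top s_t,\\
\hat x_{t+1}&=\operatorname{softmax}(h_t), & \tau^x_{t+1}&=\hat x_{t+1}\circ(1-\hat x_{t+1}),
\end{aligned}\tag{1}
$$
where the softmax acts on each section. The *standard start* is $\hat x_0=0$, $\tau^x_0=\mathbf 1/B$, $s_{-1}=0$.

For $\kappa=0$ this is Algorithm 1 of [1] without its stopping test. In the notation used there, $\lambda=1/\tau^r$ and $h=(2r-1)/(2\tau^r)$. The *hard decision* selects the largest coordinate of $\hat x_t$ in each section.

After one iteration the *state* is the pair $(\hat x_t,s_{t-1})$, with $\hat x_t$ in a product of open simplices. We call $(\mathbf 1/B,0)$ the *blank state*.

In *damped* GAMP, each of $s_t,w_t,\hat x_{t+1},\tau^x_{t+1}$ is replaced by $d$ times its fresh value plus $1-d$ times its previous value, for a fixed $d\in(0,1]$. The fresh variance is computed from the fresh softmax.

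**Lemma 1.**

(i) $|G|\le1+|u|$, and $|G|\le1$ if $\theta u\ge0$.

(ii) $f(u,\theta)\ge\min\{1,1+\theta\operatorname{sign}u\}$.

(iii) The functions $g,w$ and their first derivatives in $(p,v)$ are at most $C(1+v^{-2})(1+|u|)^3|G|$ in absolute value.

(iv) Let $\zeta,\eta\in(0,1]$. If $|p|\ge\zeta/4$, $1+\theta\operatorname{sign}p\ge\eta$ and $0<v\le v_0\le1$, then the quantities in (iii) are at most
$$\varepsilon(v_0):=C\eta^{-1}\zeta^{-4}e^{-\zeta^2/(64v_0)}.$$

*Proof.* For $\theta>0$ we have $0<G\le\varphi/\Phi$. The Mills ratio bound and the symmetry $G(-u,-\theta)=-G(u,\theta)$ give (i). Part (ii) holds because $f$ lies between $1$ and $1+\theta\operatorname{sign}u$.

From $G'=-G(u+G)$ we get $|G'|\le2(1+|u|)|G|$ and $|G''|\le C(1+|u|)^2|G|$, which give (iii). For (iv), use $|G|\le2\varphi(u)/\eta$, $v^{-2}=u^4/p^4$, $(1+|u|)^7\varphi(u)\le Ce^{-u^2/4}$ and $u^2\ge\zeta^2/(16v_0)$. ∎

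We apply (iv) with any $\zeta,\eta$ such that
$$|z_\mu|\ge\zeta\quad\text{and}\quad 1+\theta_\mu\operatorname{sign}z_\mu\ge\eta\qquad\text{whenever }z_\mu\theta_\mu\ne0.\tag{2}$$
In the Gaussian ensemble, (2) fails with probability at most $M(\zeta+\eta)$. Rows with $\theta_\mu=0$ have $g=w=0$ and play no role.

### B. When is the message a limit of the decoder?

Call a row $\mu$ a *tie* if $z_\mu=0$ and $\theta_\mu\neq0$.

**Theorem 1.** *Let $\kappa=0$ and let $A$ be any matrix.*

*(a) If there is no tie, there is $\rho=\rho(A,x,y)>0$ such that, for every damping factor and every start with $\tau^x_0>0$,*
$$\limsup_{t\to\infty}\|\hat x_t-x\|_\infty\ge\rho .$$
*In the Gaussian ensemble at any fixed rate, one can take $\rho=L^{-3}$ with probability tending to one.*

*(b) If there is a tie and $A$ has no zero entry, then undamped GAMP satisfies $\hat x_t\to x$ from every state $(\hat x,s)$ for which $\rho:=\|\hat x-x\|_\infty$ is small enough and $\|s\|_\infty\le\rho^{-1/4}$.*

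Gaussian matrices almost surely produce no tie. For matrices with entries $\pm L^{-1/2}$, such as Hadamard-based operators, parity matters. Part (a) always applies when $L$ is odd, whereas the even lengths simulated in [1] allow ties.

*Proof.* (a) Put $a_k=\max_\mu\sum_i|A_{\mu i}|^k$ for $k=1,2$. Choose $\rho\le1/10$ such that
$$a_1\rho\le\zeta/4,\qquad a_2\rho\le\zeta^2/16,\qquad \big(1+M(a_1+a_2)\big)\,\varepsilon(a_2\rho)\le\tfrac12 .$$
In the Gaussian ensemble, $\rho=L^{-3}$ qualifies with high probability: take $\zeta=L^{-5/4}$ and $\eta=L^{-2}$, and note that $a_1=O(\sqrt L)$ and $a_2=O(1)$.

Suppose that $\limsup\|\hat x_t-x\|_\infty<\rho$. Concavity of $q(a)=a(1-a)$ gives
$$\tau^x_{t+1}-q(\hat x_{t+1})\le(1-d)\big(\tau_t^x-q(\hat x_t)\big).$$
Hence, for all large $t$, we have $\tau_t\le a_2\rho$ entrywise and $\|A\hat x_t-z\|_\infty\le\zeta/4$.

We first control the Onsager term. Fix a row with $\theta_\mu\ne0$, and assume by symmetry that $z_\mu>0$. Write $s$ for its previous score, $\tau$ for its variance and $g$ for its fresh score. Then $p\ge3\zeta/4-\tau s$, and there are three cases.

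- If $\theta_\mu<0$, then $g<0$.
- If $p\ge\zeta/4$, then $g\le1$ by Lemma 1(iv).
- Otherwise $\tau s>\zeta/2$. Lemma 1(i) and $\sqrt\tau\le\zeta/4$ give
$$g\le\tau^{-1/2}+\frac{\max\{-p,0\}}{\tau}\le\tau^{-1/2}+s-\frac{\zeta}{2\tau}\le s-1 .$$

Thus $g\le\max\{s-1,1\}$ always. The damped score decreases by at least $d$ per step until it is at most $2$, and it then stays at most $2$. From that time on, $p\ge\zeta/4$.

Eventually, therefore, all fresh values of $g$ and $w$ are at most $\varepsilon(a_2\rho)$ in absolute value. It follows that $\|h_t\|_\infty\le1$ for large $t$. Every softmax coordinate is then at most $e^2/(e^2+1)<0.9$, which contradicts $\rho\le1/10$.

(b) Constants here may depend on $(A,x,y)$. We have $\tau_\mu\asymp\rho$ for every row, and $p=z+O(\rho^{3/4})$. On a tie, $u=O(\rho^{1/4})$ and $G(0,\theta_\mu)\neq0$, so $w\asymp1/\rho$ and $g=O(\rho^{-1/2})$. The other rows contribute $o(1)$ by Lemma 1(iv).

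Hence every $\lambda_i\ge c/\rho$, and in each section the correct coordinate of $h$ leads by at least $c/\rho$. The next state has error $\rho^+\le e^{-c/\rho}$ and score $O(\rho^{-1/2})\le(\rho^+)^{-1/4}$. The claim follows by induction. ∎

## IV. State evolution and the limit cycle

From now on $A$ is drawn from the Gaussian ensemble and there is no damping.

### A. State evolution

Let $\beta$ be a standard Brownian motion and $Z=\beta(1)$. Let $\Theta$ be the channel statistic produced by the input $\operatorname{sign}Z$. For $E\in(0,1]$ put
$$P(E)=\beta(1-E),\qquad S(E)=g(P(E),\Theta,E),\qquad \mathcal I(E)=\mathbb E\,S(E)^2 .$$
Thus $\mathcal I$ is the averaged Fisher information of [1].

Given $(Z,\Theta)$, the process $\beta$ is a Brownian bridge, so $(Z-P(E))/E$ is a martingale as $E$ decreases. By the definition of $g_{\rm out}$, $S(E)$ is its conditional expectation given $\Theta$ and the path up to time $1-E$. Hence $S$ is a martingale too. Its increments are non-zero, because $G(\cdot,\theta)$ is non-constant for $\theta\ne0$. So $\mathcal I$ is strictly decreasing.

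Let $m(\gamma)$ be the MMSE of a uniform section $X$ given $\gamma X+\mathcal N(0,\gamma I_B)$. SE is the recursion
$$\gamma_t=\alpha\,\mathcal I(E_t),\qquad E_{t+1}=m(\gamma_t).$$
We write $(E_t)$ for its solution from $E_0=1$, which corresponds to the standard start. We write $(E'_t)$ for its solution from $E'_0=1-1/B$, which corresponds to the blank state.

The threshold $R_{\rm GAMP}$ is the supremum of the rates for which $m(\alpha\mathcal I(E))<E$ on $(0,1]$. Fix a compact interval $J\subset(0,R_{\rm GAMP})$. All estimates below are uniform in $R\in J$.

Let $T$ and $T'$ be the last indices with $E_t>1/L$ and $E'_t>1/L$, respectively. Put $\omega=\ln\ln L$. We call $(L,R)$ **regular** if no term of either sequence lies in $[L^{-\omega},L^{-1/\omega}]$. In words, SE jumps over the scales that are polynomial in $L$.

**Lemma 2.** *For both sequences, with $\ell_t=\ln(1/E_t)$, we have $\gamma_0\ge c$ and*
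$$E_{t+1}\le(1-c)E_t,\qquad \gamma_{t+1}-\gamma_t\ge c,\qquad \ell_{t+1}\asymp\gamma_t\asymp E_t^{-1/2}.\tag{3}$$
*Both $T$ and $T'$ equal $\log^*L+O(1)$. As $L\to\infty$, the rates $R\in J$ for which $(L,R)$ is not regular are covered by $O(1)$ intervals of length $o(1)$.*

*Proof.* The function $j(u)=\int G^2f\,d\nu$ is continuous, positive and at most $2(1+|u|)\varphi(u)$. Since $\mathcal I(E)=E^{-1}\mathbb E\,j(P(E)/\sqrt E)$, the function $\mathcal I$ is continuous and positive, and
$$\sqrt E\,\mathcal I(E)\to\varphi(0)\int j(u)\,du\in(0,\infty)\qquad(E\to0).$$
The error probability $P_e(\gamma)$ of the optimal decision on $X$ satisfies
$$P_e\le m\le2P_e,\qquad \Phi(-\sqrt{\gamma/2})\le P_e\le B\,\Phi(-\sqrt{\gamma/2}).\tag{4}$$
So $\ln(1/m(\gamma))\sim\gamma/4$ as $\gamma\to\infty$. These two asymptotics, compactness and the strict monotonicity of $\mathcal I$ give (3).

By (3), $n_t=1/E_t$ satisfies $n_{t+1}\le e^{n_t}$ and $n_{t+1}^{1/3}\ge\exp(n_t^{1/3})$ for large $t$. Therefore $t=\log^*n_t+O(1)$. This determines $T$ and $T'$. It also shows that only $O(1)$ indices $t$, all tending to infinity with $L$, can violate regularity.

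Fix $a>0$. Suppose the same term $E_t$ violates regularity at two rates $R$ and $\tilde R\ge(1+a)R$. By (3), at both rates
$$\ell_{t-1}=2\ln\ell_t+O(1)=(2+o(1))\ln\ln L .$$
But $E_{t-2}$ is non-decreasing in the rate, so $\gamma_{t-2}(R)\ge(1+a)\gamma_{t-2}(\tilde R)$. Since $\ell_{t-1}\sim\gamma_{t-2}/4$, this is impossible for large $L$. ∎

### B. The trajectory of the decoder

Put $\mathrm{MSE}_t=\|\hat x_t-x\|_2^2/L$.

**Theorem 2.** *Fix $B$, $W$, $J$ and $\delta\in(0,1]$. Let $L\to\infty$ along regular pairs $(L,R)$ with $R\in J$, and let $0\le\kappa\le1/L$. With probability tending to one, the iteration (1) from the standard start has the following properties.*

*(a) $\mathrm{MSE}_t=E_t+O(L^{-1/3})$ for $t\le T$, and $\|\hat x_{T+1}-x\|_\infty\le L^{-20}$.*

*(b) Suppose $\kappa\le L^{-2-\delta}$, which includes the decoder of [1]. Then*
$$\|\hat x_{T+2}-\mathbf 1/B\|_\infty\le\exp(-L^{\delta/3}),$$
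*and the state converges to an attracting periodic orbit of minimal period $T'+2=\log^*L+O(1)$. For every $t\ge T+2$, with $j=(t-T-2)\bmod(T'+2)$,*
$$\mathrm{MSE}_t=E'_j+O(L^{-1/3}).$$
*The hard decision equals $x$ if $j=T'+1$. It is wrong in at least $E'_jL/3$ sections if $1\le j\le T'$.*

*(c) Suppose $\kappa\ge L^{-2+\delta}$. Then the hard decision equals $x$ for all $t\ge T+1$. The state converges to a fixed point with $\|\hat x_\infty-x\|_\infty\le e^{-c/\sqrt\kappa}$.*

For $\kappa=0$, SE tends to zero, while $\limsup_t\mathrm{MSE}_t$ tends in probability along regular pairs to $1-1/B$. This is the error of a decoder that ignores the channel output.

The decoder of [1] stops at the first $t$ for which $e_t=\|\hat x_{t+1}-\hat x_t\|_2^2/L$ is below a tolerance, and returns $\hat x_{t+1}$. It turns out that the tolerance can be too small as well as too large.

**Corollary.** *In the setting of Theorem 2 with $\kappa=0$, the following hold with probability tending to one.*

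- *With a fixed tolerance, a positive fraction of the returned sections is wrong.*
- *A tolerance at most $L^{-a}$, for a fixed $a>0$, is never met.*
- *With tolerance $(\ln L)^{-2}$, the decoder stops at $t=T$ and every section is correct.*

Regularity is a real restriction. Lemma 2 gives it for most rates at each large length, but every fixed rate is irregular for infinitely many lengths. For those pairs, and for damped GAMP, we prove only Theorem 1.

## V. Entrywise state evolution

To reach the reset we must control every section, since a single undecided section keeps the variance at order $1/L$.

**Proposition.** *Under the assumptions of Theorem 2, the following hold from the standard start with probability tending to one.*

1. *For $t\le T$, $\mathrm{MSE}_t=E_t+O(L^{-1/3})$ and $e_t=E_t-E_{t+1}+O(L^{-1/3})$.*
2. *For $t\le T$, $\tau_t\ge1/L$ entrywise, and all entries of $\tau_t,p_t,s_t,\lambda_t$ are at most $L$ in absolute value.*
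3. *For $1\le t\le T$, in at least $E_tL/3$ sections a wrong coordinate of $h_{t-1}$ exceeds the correct one by at least $L^{-1/3}$.*
4. *$\|\hat x_{T+1}-x\|_\infty\le L^{-21}$.*

*The same holds from the blank state, with $E'_t$ and $T'$.*

The proof is the same for both starts, and we drop the primes. Put $\Lambda=L^{1/\omega}$, so that $E_T>1/\Lambda$. We write $a\lesssim b$ for $a\le\Lambda^{CT}b$, with $C$ independent of $L$ and of the step considered. Note that $\ln L\le\Lambda$ for large $L$, and that $\Lambda^{CT^2}=L^{o(1)}$.

In subsections A to C we discard polynomially many events, each of probability at most $e^{-c\ln^2L}$. In particular, every standard Gaussian variable that occurs is at most $\ln L$ in absolute value, and every Gaussian matrix has operator norm $O(1)$.

### A. The ideal process

The *row variables* are $Z$, $\Theta$, $P_t=P(E_t)$ and $S_t=S(E_t)$. The *section variables* are a uniform section $X$, the values $D_t$ at times $\gamma_t$ of an independent Brownian motion in $\mathbb R^B$, and
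$$H_t=\gamma_t(X-\tfrac12)+D_t,\qquad \hat X_{t+1}=\operatorname{softmax}(H_t)=\mathbb E[X\mid H_0,\dots,H_t].$$
Here $\hat X_0$ is $0$ or $\mathbf 1/B$ according to the start, and $S_{-1}=\gamma_{-1}=0$.

We use the inner product $\langle U,U'\rangle=\alpha\mathbb E[UU']$ for row variables and $\langle V,V'\rangle=\mathbb E[V\cdot V']$ for section variables. The martingale properties of $\hat X$ and $S$ give
$$\langle\hat X_r,\hat X_t\rangle=1-E_{r\wedge t},\qquad\langle X,\hat X_t\rangle=1-E_t,\qquad\langle S_r,S_t\rangle=\gamma_{r\wedge t}.\tag{5}$$
Next, $\mathbb E[S_t\mid P_0,\dots,P_t]=0$ and $S_t=\mathbb E[Z-P_t\mid P_t,\Theta]/E_t$. For $r>t$, the mean of $P_r-P_t$ given $(P_t,Z,\Theta)$ is $(1-E_r/E_t)(Z-P_t)$. These facts give the first two identities below, and Gaussian integration by parts gives the third:
$$\langle S_t,Z\rangle=\gamma_tE_t,\quad\ \langle S_t,P_r\rangle=\gamma_t(E_t-E_r)_+,\quad\ \langle D_t,\hat X_r\rangle=\gamma_{t\wedge(r-1)}E_r.\tag{6}$$

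Apply Gram–Schmidt to $X,\hat X_0,\dots,\hat X_T$ to obtain $V_{-1},V_0,\dots,V_T$. The index $0$ is omitted from this family when $\hat X_0=0$. Apply it to $S_0,\dots,S_T$ to obtain $U_0,\dots,U_T$. By (3) and (5), both Gram matrices are covariances of a Brownian motion at positive times with gaps at least $c/\Lambda$. Their eigenvalues thus lie in $[\Lambda^{-C},\Lambda^C]$.

Let $\Psi_k$ be the combination of $Z,P_0,\dots,P_k$ with the same coefficients as $V_k$. Let $\Omega_j$ be the combination of $D_0,\dots,D_j$ with the same coefficients as $U_j$. By (5), the $\Psi_k$ are independent standard Gaussians, and the $\Omega_j$ are independent standard Gaussian vectors.

Define linear maps by
$$\mathcal AX=Z,\qquad\mathcal A\hat X_r=P_r+E_rS_{r-1},\qquad\mathcal A'S_t=D_t+\gamma_t(X-\hat X_t).$$
They are adjoint on these spans. Indeed, (5) and (6) give
$$\langle S_t,\mathcal A\hat X_r\rangle=\gamma_t(E_t-E_r)_++\gamma_{t\wedge(r-1)}E_r=\langle\mathcal A'S_t,\hat X_r\rangle,$$
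and both sides equal $\gamma_tE_t$ with $X$ in place of $\hat X_r$.

By construction, $\mathcal AV_k-\Psi_k$ lies in the span of the $U_j$ with $j<k$. Likewise, $\mathcal A'U_j-\Omega_j$ lies in the span of the $V_k$ with $k\le j$. Adjointness identifies the coefficients. With $C_{jk}=\langle\Omega_j,V_k\rangle-\langle U_j,\Psi_k\rangle$,
$$\mathcal AV_k=\Psi_k+\sum_{j<k}C_{jk}U_j,\qquad\mathcal A'U_j=\Omega_j-\sum_{k\le j}C_{jk}V_k.\tag{7}$$

### B. Building the coding matrix

Take $M$ independent copies of the row variables and $L$ independent copies of the section variables. An underline denotes the vector of all copies of a variable. Set $x=\underline X$, $z=\underline Z$ and $\theta=\underline\Theta$. For vectors we put $\langle a,b\rangle=a\cdot b/L$.

Apply Gram–Schmidt in this inner product to $x,\underline{\hat X}_0,\dots,\underline{\hat X}_T$ and to $\underline S_0,\dots,\underline S_T$. Call the results $v_k$ and $u_j$. If a vector depends linearly on its predecessors, continue with a new direction chosen by a fixed rule.

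Let $\Pi_j$ project onto the orthogonal complement of $u_0,\dots,u_j$, with $\Pi_j=I$ for $j<0$. Let $\Pi'_k$ project onto the orthogonal complement of $v_{-1},\dots,v_k$. With an independent matrix $\Xi$ of i.i.d. $\mathcal N(0,1/L)$ entries, define
$$A=\frac1L\sum_{k=-1}^T\Pi_{k-1}\underline\Psi_kv_k^\top+\frac1L\sum_{j=0}^Tu_j\underline\Omega_j^\top\Pi'_j+\Pi_T\,\Xi\,\Pi'_T.\tag{8}$$

We check that $(A,x,\theta)$ has the correct law. Reveal $(x,z,\theta)$, and then $\underline\Psi_0,\underline\Omega_0,\dots,\underline\Psi_T,\underline\Omega_T$ in this order. Each of the latter is standard Gaussian and independent of the past. Moreover $v_j$ is known before $\underline\Psi_j$ is revealed, and $u_j$ before $\underline\Omega_j$. So, conditionally on the relevant past,
$$\tfrac1Lu_j\underline\Omega_j^\top\Pi'_j+\Pi_j\Xi\Pi'_j\overset d=\Pi_{j-1}\Xi\Pi'_j,$$
$$\tfrac1L\Pi_{j-1}\underline\Psi_jv_j^\top+\Pi_{j-1}\Xi\Pi'_j\overset d=\Pi_{j-1}\Xi\Pi'_{j-1}.$$
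Applying these for $j=T,\dots,0$ shows that, given $(x,z,\theta)$,
$$A\overset d=zx^\top/L+\Xi\,(I-xx^\top/L).\tag{9}$$
This is the conditional law in the Gaussian ensemble.

Directly from (8), with $c_{jk}=\langle\underline\Omega_j,v_k\rangle-\langle u_j,\underline\Psi_k\rangle$,
$$Av_k=\underline\Psi_k+\sum_{j<k}c_{jk}u_j,\qquad A^\top u_j=\underline\Omega_j-\sum_{k\le j}c_{jk}v_k.\tag{10}$$

By Lemma 1, every ideal variable is bounded by $\Lambda^C$ times a polynomial of bounded degree in the absolute values of standard Gaussians. After truncation, Hoeffding's inequality shows that all empirical means and inner products are within $\Lambda^CL^{-1/2}$ of their expectations. By the eigenvalue bounds, the same precision holds for the Gram–Schmidt coefficients, which are inverse Cholesky factors. Hence
$$\|u_j-\underline U_j\|_\infty+\|v_k-\underline V_k\|_\infty+|c_{jk}-C_{jk}|\lesssim L^{-1/2}.$$
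Comparing (10) with (7) and undoing Gram–Schmidt gives
$$
\begin{aligned}
\|A\underline{\hat X}_t-\underline P_t-E_t\underline S_{t-1}\|_\infty&\lesssim L^{-1/2},\\
\|A^\top\underline S_t-\underline D_t-\gamma_t(x-\underline{\hat X}_t)\|_\infty&\lesssim L^{-1/2}.
\end{aligned}\tag{11}
$$

The vectors $u_j$, $v_k$, $\Xi v_k$ and $\Xi^\top u_j$ have entries $\lesssim1$. So $I-\Pi_j$, $I-\Pi'_k$ and $A-\Xi$ have entries $\lesssim L^{-1}$, and $A^{\circ2}-\Xi^{\circ2}$ has entries $\lesssim L^{-3/2}$.

Put $\bar\tau^x_0=\tau^x_0$, $\bar\tau^x_t=\underline{\hat X}_t\circ(1-\underline{\hat X}_t)$ for $t\ge1$, and $\bar w_t=w(\underline P_t,\theta,E_t)$. These vectors are independent of $\Xi$. The sum of $\bar\tau_t^x$ over a section has mean $E_t$. Each entry of $\bar w_t$ has mean $\mathcal I(E_t)$, because $w=g^2+pg/v$. Bernstein's inequality now gives
$$\|A^{\circ2}\bar\tau^x_t-E_t\mathbf 1\|_\infty+\|(A^{\circ2})^\top\bar w_t-\gamma_t\mathbf 1\|_\infty\lesssim L^{-1/2}.\tag{12}$$

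### C. Comparing the decoder with the ideal process

Temporarily modify (1) by clipping the entries of $\tau_t$, $p_t$ and $\lambda_t$ to $[E_t/2,2]$, $[-\Lambda,\Lambda]$ and $[0,2\gamma_t]$, respectively, before they are used. Iterations $0,\dots,T$ then consist of $4T+4$ products
$$b_n=Q_na_n,\qquad a_n=F_n(b_1,\dots,b_{n-1}),\qquad Q_n\in\{A,A^\top,A^{\circ2},(A^{\circ2})^\top\}.$$
Each $F_n$ acts row by row or section by section, and does not depend on $\Xi$. By Lemma 1, its entries are $\lesssim1$, and so are its Lipschitz constants in both $\ell_2$ and $\ell_\infty$.

Let $\bar a_n,\bar b_n$ be the ideal inputs and outputs appearing in (11) and (12). Then
$$\|Q_n\bar a_n-\bar b_n\|_\infty\lesssim L^{-1/2},\qquad\|F_n(\bar b_1,\dots,\bar b_{n-1})-\bar a_n\|_\infty\lesssim\kappa .$$

For a row or column $e$ of $\Xi$, replace its entries $\xi$ by an independent copy $\xi'$, keeping the ideal process fixed. A superscript $e$ denotes the matrix (8) and the run obtained in this way. We prove by induction on $n$ that, for all $e$,
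$$\|b_n-\bar b_n\|_\infty+\|b_n-b_n^e\|_2\le\epsilon_n:=\Lambda^{C_1Tn}L^{-1/2},\tag{13}$$
where $C_1$ is a large constant.

Assume (13) for the earlier steps. Drop the index $n$, and put $\epsilon=\epsilon_{n-1}$, $\Delta=a-\bar a$ and $\Delta^e=a^e-\bar a$. The Lipschitz bounds give
$$\|\Delta\|_\infty+\|\Delta-\Delta^e\|_2\lesssim\epsilon,\qquad\text{and hence}\qquad\|\Delta^e\|_\infty\lesssim\epsilon .$$
Note that $\Delta^e$ is independent of $\xi$, and $\Delta$ is independent of $\xi'$.

*The case $Q=A$.* Write
$$b-\bar b=(A\bar a-\bar b)+(A-\Xi)\Delta+\Xi\Delta .$$
The first two terms are $\lesssim\epsilon$ entrywise. Taking $e$ to be row $\mu$, we have $[\Xi\Delta]_\mu=\xi\cdot\Delta^e+\xi\cdot(\Delta-\Delta^e)$. The first summand is conditionally Gaussian with variance $\|\Delta^e\|_2^2/L\lesssim\epsilon^2$. The second is $\lesssim\epsilon$ by Cauchy–Schwarz. Thus $\|b-\bar b\|_\infty\lesssim\epsilon$.

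Next, $\Pi_T'\bar a=0$, so for every $e$,
$$b-b^e=A(\Delta-\Delta^e)+\Pi_T(\Xi-\Xi^e)\Pi'_T\Delta^e .$$
The first term has Euclidean norm $\lesssim\epsilon$. If $e$ is a column, the second has norm at most $\|\xi-\xi'\|_2\|\Pi'_T\Delta^e\|_\infty\lesssim\epsilon$. If $e$ is a row, its norm is at most
$$|\xi\cdot\Pi'_T\Delta^e|+|\xi'\cdot\Pi'_T\Delta|+\|\xi'\|_2\|\Delta-\Delta^e\|_2\lesssim\epsilon,$$
by the two independence properties.

*The case $Q=A^{\circ2}$.* The entries of $Q$ are $\lesssim L^{-1}$, so its operator norms on $\ell_2$ and $\ell_\infty$ are $\lesssim1$. This gives $\|b-\bar b\|_\infty\lesssim\epsilon$. The resampled run has the same joint law with the ideal process, so also $\|b^e-\bar b\|_\infty\lesssim\epsilon$.

Now write $b-b^e=Q(\Delta-\Delta^e)+(Q-Q^e)a^e$. Outside $e$, the entries of $A-A^e=\Pi_T(\Xi-\Xi^e)\Pi'_T$ are $\lesssim L^{-3/2}$. Hence the entries of $Q-Q^e$ are $\lesssim L^{-2}$ outside $e$, and $\lesssim L^{-1}$ on $e$.

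Every coordinate of $(Q-Q^e)a^e$ is therefore $\lesssim L^{-1}$, except coordinate $\mu$ when $e$ is row $\mu$. That single coordinate of $b-b^e$ is $\lesssim\epsilon$ by the two sup-norm bounds. Thus $\|b-b^e\|_2\lesssim\epsilon$.

The transposed cases are identical, with rows and columns exchanged. This proves (13).

### D. End of the proof of the Proposition

We have $\epsilon_{4T+4}=L^{-1/2+o(1)}$. So for $t\le T$, the vectors $\tau_t,p_t,s_t,\lambda_t,h_t,\hat x_{t+1}$ are entrywise within $L^{-1/3}$ of
$$E_t\mathbf 1,\quad\underline P_t,\quad\underline S_t,\quad\gamma_t\mathbf 1,\quad\underline H_t,\quad\underline{\hat X}_{t+1}.$$
This holds before clipping as well as after. The clipping is thus never active, and the run is that of (1). Items 1 and 2 follow, using (5).

By (4), a wrong coordinate of $H_{t-1}$ beats the correct one with probability at least $E_t/2$. Differences of coordinates have bounded densities, since $\gamma_{t-1}\ge c$. Requiring a lead of $3L^{-1/3}$ therefore costs only $O(L^{-1/3})$ in probability. Hoeffding's inequality gives item 3.

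Finally, regularity and (3) give $\gamma_T\ge c\,\omega\ln L$. Except with probability $LBe^{-\gamma_T/16}=o(1)$, the correct coordinate of $\underline H_T$ leads by $\gamma_T/2$ in every section. This gives item 4. ∎

## VI. The decoder after it has found the message

The conclusions of the Proposition are events determined by $(A,x,y)$, so we may assume them for both starts at once. They contain Theorem 2(a). We also assume that $\|A\|_{\rm op}\le C$ and that (2) holds with $\zeta=L^{-1-\delta/4}$ and $\eta=L^{-2}$.

Let $\mathsf F$ denote one iteration acting on states, which we equip with the sup norm. Consider the convex set of states
$$\mathcal D=\{(\hat x,s):\ \|\hat x-x\|_\infty\le L^{-20},\ \|s\|_\infty\le L^2\}.$$
The standard run is in $\mathcal D$ at time $T+1$. For every state in $\mathcal D$,
$$0<\tau_\mu\le CL^{-20},\qquad\|p-z\|_\infty\le L^{-17}.\tag{14}$$

### A. The cycle

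Suppose $\kappa\le L^{-2-\delta}$, and put $\varrho=\exp(-L^{\delta/3})$. Let $\mathcal B$ be the closed ball of states of radius $\varrho$ around the blank state $\mathsf b$.

By (14), Lemma 1(iv) applies throughout $\mathcal D$ with $v_0=2L^{-2-\delta}$. Thus $g$, $w$ and their derivatives are at most $L^C\exp(-L^{\delta/2}/128)$. Every term of the new score, of $h$, and of their derivatives with respect to the state contains one of these factors. The other factors are at most $L^C$. Consequently,
$$\mathsf F(\mathcal D)\subset\mathcal B,\qquad\mathsf F\text{ is }\varrho\text{-Lipschitz on }\mathcal D.\tag{15}$$
In particular, the standard run is in $\mathcal B$ at time $T+2$.

Now apply item 2 of the Proposition to the blank start. For $j\le T'$, on the ball of radius $L^{-3}$ around $\mathsf F^j(\mathsf b)$ we have $\tau_\mu\ge1/(2L)$ and $\|p\|_\infty\le2L$. By Lemma 1(i) and (iii), both $\mathsf F$ and $h$ are $L^C$-Lipschitz there.

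The quantity $L^{C(T'+1)}\varrho$ is smaller than every power of $1/L$. By induction, $\mathsf F^j$ is therefore $L^{Cj}$-Lipschitz on $\mathcal B$ for $j\le T'+1$, and
$$\|\mathsf F^j(\mathsf a)-\mathsf F^j(\mathsf b)\|_\infty\le\sqrt\varrho\qquad\text{for all }\mathsf a\in\mathcal B.\tag{16}$$
Items 2 and 4 then give $\mathsf F^{T'+1}(\mathcal B)\subset\mathcal D$.

Together with (15), this shows that $\mathsf F^{T'+2}$ is a contraction of $\mathcal B$ into itself. Its unique fixed point generates an attracting periodic orbit, to which the run converges.

The statements on the MSE and on hard decisions follow from (16) and items 1, 3 and 4. By (3), the MSE at phase $j=0$ exceeds the MSE at every other phase by a positive constant. Hence the period is minimal. This proves Theorem 2(b). ∎

### B. The variance offset

Suppose $L^{-2+\delta}\le\kappa\le1/L$. Put
$$s^\star=g(z,\theta,\kappa),\qquad w^\star=w(z,\theta,\kappa),\qquad\lambda^\star=(A^{\circ2})^\top w^\star .$$
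By Lemma 1(ii) and (iii), the functions $g,w$ and their derivatives are $O(L^6)$ whenever $v\ge\kappa$ and $p_\mu$ has the sign of $z_\mu$. With (14), this gives, uniformly on $\mathcal D$,
$$h=\lambda^\star\circ(x-\tfrac12)+A^\top s^\star+O(1).\tag{17}$$

The variable $u=z_\mu/\sqrt\kappa$ has density $\sqrt\kappa\,\varphi(\sqrt\kappa u)$. Lemma 1(ii) gives $(1+\theta\operatorname{sign}u)|G|\le4\varphi(u)$. Together with Lemma 1(i), this yields
$$\mathbb E(s^\star_\mu)^2+\mathbb E|w^\star_\mu|\le C\kappa^{-1/2},\qquad\mathbb E(w^\star_\mu)^2\le C\kappa^{-3/2}.$$
By dominated convergence, and then integration over each half-line,
$$
\begin{aligned}
\sqrt\kappa\,\mathbb Ew^\star_\mu&\to-\varphi(0)\iint(1+\theta\operatorname{sign}u)\,G'(u,\theta)\,du\,d\nu\\
&=\varphi(0)\int2\theta\,G(0,\theta)\,d\nu=\frac2\pi\int\theta^2d\nu>0 .
\end{aligned}
$$
The standard deviation of $L^{-1}\sum_\mu w_\mu^\star$ is $O(\kappa^{-3/4}L^{-1/2})=O(\kappa^{-1/2}L^{-\delta/4})$. This average is thus at least $c\kappa^{-1/2}$ with probability tending to one.

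By (9) we may write $A=\Xi+(z-\Xi x)x^\top/L$, with $\Xi$ independent of $(x,z,\theta)$. With high probability the second term has entries $O(\ln L/L)$. Bernstein's inequality and Gaussian tail bounds then give
$$\max_i\Big|\lambda^\star_i-\frac1L\sum_\mu w^\star_\mu\Big|\le C\ln^2L\,\Big(\frac{\|w^\star\|_2}{L}+\frac{\|w^\star\|_1}{L^{3/2}}\Big),$$
$$\|A^\top s^\star\|_\infty\le C\ln L\,\frac{\|s^\star\|_2}{\sqrt L}.$$
By the moment bounds, both right-hand sides are $o(\kappa^{-1/2})$ in probability.

So (17) shows that, throughout $\mathcal D$, the correct coordinate of $h$ leads by $c\kappa^{-1/2}\ge c\sqrt L$ in every section. The new state $(\hat x^+,s^+)$ therefore has $\|\hat x^+-x\|_\infty\le e^{-c/\sqrt\kappa}$. Also
$$|G|\le\min\{1+|u|,\,2L^2\varphi(u)\}\le C\sqrt{\ln L},$$
so $\|s^+\|_\infty\le L^2$. Thus $\mathsf F(\mathcal D)\subset\mathcal D$.

On $\mathcal D$, the Jacobian of $\hat x^+$ has norm at most $e^{-c\sqrt L}$. The block $\partial s^+/\partial\hat x$ has norm at most $L^{C_2}$ for a constant $C_2$, and $\partial s^+/\partial s=\operatorname{diag}(w\circ\tau)=O(L^{-14})$. Hence $\mathsf F$ is a contraction in the norm
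$$\max\{\|\hat x\|_\infty,\ L^{-C_2-1}\|s\|_\infty\}.$$
Since $\kappa>0$, it extends continuously to the closure of $\mathcal D$. Banach's theorem proves Theorem 2(c). ∎

### C. The stopping test

Let $\kappa=0$. By (3) and item 1, a fixed tolerance is met after a bounded number of iterations. Item 3 then gives a positive fraction of wrong sections.

At each reset, $e_t=1-1/B+o(1)$. At all other times, item 1, (3) and (16) give $e_t\ge c/\Lambda=L^{-o(1)}$. A tolerance at most $L^{-a}$ is therefore never met.

Finally, (3) and regularity give
$$E_{T-1}\asymp\ell_T^{-2}\ge\frac{\omega^2}{\ln^2L},\qquad E_T\asymp\ell_{T+1}^{-2}\le\frac1{\omega^2\ln^2L}.$$
Since $e_t\asymp E_t$ for $t\le T$, the tolerance $(\ln L)^{-2}$ is first met at $t=T$. Item 4 completes the proof of the Corollary. ∎
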